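# Exploding Hyper-gradients in Non-convex Bilevel Optimization: Lower Bounds for Every Iterative Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based methods for Bi-Level Optimization (BLO) replace the Lower-Level (LL) solution by a computed trajectory and differentiate the resulting surrogate. For non-convex LL subproblems, the known bounds on this hyper-gradient are either exponential in the inverse LL accuracy $1/\epsilon$ or grow with the number $m$ of Upper-Level (UL) variables. We prove that no design of the trajectory avoids both. The result covers every randomized scheme that makes $N$ queries, to derivatives of any order, and visits an $\epsilon$-stationary LL point. For $\epsilon\lesssim1/\log m$, the best achievable Lipschitz constant of the surrogate is $\epsilon^{-1}\sqrt{m/\log N}$, up to a factor $\log m$. The best dimension-free constant lies between $e^{\Omega(1/\epsilon)}$ and $e^{O(1/\epsilon^2)}$, whereas it is polynomial for convex LL subproblems. The hard instances are smooth with dimension-free constants, and the UL variable enters them only through a linear term. As a by-product, the optimal sensitivity of efficient algorithms for finding $\epsilon$-stationary points in $\mathbb R^n$ is $\tilde\Theta(\sqrt n/\epsilon)$.

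## 1 Introduction

Hyper-parameter tuning, meta-learning and architecture search train one set of variables through the outcome of another training run. They are instances of the BLO problem
$$
\min_{x\in\mathcal X}F(x,y)\quad\text{s.t.}\quad y\in\arg\min f(x,\cdot),\tag{1}
$$
with UL variable $x\in\mathbb R^m$ and LL variable $y\in\mathbb R^n$. A gradient-based method runs an LL solver, builds a surrogate from the values of $F$ along the trajectory, and follows the gradient of that surrogate, the hyper-gradient.

For non-convex $f$, Liu, Liu, Zeng and Zhang [1] introduced the Augmented Iterative Trajectory (AIT) framework. It learns the initialization $z$ and applies Pessimistic Trajectory Truncation (PTT):
$$
\phi_K(x,z)=\max_{k\le K}F\big(x,y_k(x,z)\big).\tag{2}
$$
Their analysis leaves the solver almost free. Its main requirement, the *weak LL property*, is that some iterate be nearly stationary for $f(x,\cdot)$. To treat stationary points of (2), they also assume that the surrogates are uniformly prox-regular. This leaves open whether any trajectory yields a well-conditioned surrogate.

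Two general bounds are available. Unrolling gradient descent to LL accuracy $\epsilon$ gives hyper-gradients of size at most $e^{O(1/\epsilon^2)}$, and exponential growth is observed in practice [2]. Randomized smoothing [3], [4] gives $O(\sqrt m/\epsilon)$, which loses the independence of dimension that motivates hyper-gradient methods.

One might hope for a third option. A solver may return any approximate stationary point, and it could use this freedom to vary slowly with $x$. We show that no efficient solver can do so.

### 1.1 Contributions

Let $\Lambda(m,\epsilon,N)$ be the smallest worst-case Lipschitz constant of a surrogate that can be evaluated with $N$ queries. Section 3 gives the definition. For $\epsilon\le c/\log m$ and $\epsilon^{-4}\le N\le e^{cm}$, our main result (Theorem 4.8) is
$$
\frac{c}{\log m}\cdot\frac1\epsilon\sqrt{\frac m{\log N}}\ \le\ \Lambda(m,\epsilon,N)\ \le\ \frac C\epsilon\sqrt{\frac m{\log N}}.\tag{3}
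$$

- **The lower bound holds for all trajectories.** It allows randomization, learned initialization, use of the UL objective and derivatives of all orders. It also shows that every dimension-free bound is at least $e^{c/\epsilon}$.
- **A smoothed form of PTT attains the upper bound.** Well-conditioned surrogates therefore exist, but evaluating them takes nearly exponentially many queries.
- **Large hyper-gradients occur on average.** For solvers that return one point and do not consult $F$, we bound the mean-square hyper-gradient from below (Theorem 4.3). This determines the optimal stability of non-convex optimization up to logarithms (Corollary 5.1).

The main tool is a smooth follower that magnifies $x$ exponentially at every approximate stationary point that can be found efficiently (Theorem 4.7).

## 2 A Brief Review of Existing Works

For contractive LL iterations, unrolled hyper-gradients converge geometrically [5], possibly after a transient growth [6], [7]. Arbel and Mairal [8] obtain differentiability for non-convex followers under a parametric Morse–Bott condition. Jiang et al. [4] allow bifurcations by smoothing the objective induced by a fixed solver. These works analyze particular solvers.

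Known hardness results for BLO concern the exact problem [9], [10]. They do not restrict a scheme that may choose among approximate stationary points. In the literature on stability, exponential sensitivity has been proved for specific algorithms [11], and algorithm-independent limits are known for convex problems [12].

The closest result is due to Kornowski and Shamir [13]. They show that a translation-invariant method for smoothing a *nonsmooth* function with $N$ nearby queries must lose a factor $\sqrt{m/\log N}$. We borrow their hidden hyperplane in Theorem 4.2. Our data are already smooth, so most of our work lies in forcing every solver to create the roughness. To our knowledge, no algorithm-independent bound of this kind was known for smooth followers.

We also use the hidden path of Hirsch, Papadimitriou and Vavasis [14], the random-direction argument used by Carmon et al. [15], and random projections of manifolds [16]. The idea that a nonlinear average can improve randomized smoothing appears in certified robustness [17].

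**Table 1.** Lipschitz constants of surrogates at LL accuracy $\epsilon$.

| Scheme | LL subproblem | Bound |
|---|---|---|
| Unrolled gradient descent | convex | $O(\epsilon^{-2})$ |
| Unrolled gradient descent | non-convex | $e^{O(1/\epsilon^2)}$ |
| Randomized smoothing | non-convex | $O(\epsilon^{-1}\sqrt m)$ |
| Algorithm 1 | non-convex | $O(\epsilon^{-1}\sqrt{m/\log N})$ |
| Every scheme, $\epsilon\le c/\log m$ | non-convex | $\tilde\Omega(\epsilon^{-1}\sqrt{m/\log N})$ |
| Every scheme, $m$ large | non-convex | $e^{\Omega(1/\epsilon)}$ |

## 3 Admissible Iterative Trajectories

Fix a smoothness order $q\ge2$. The positive constants $c,C$ depend only on $q$ and may change between occurrences. Derivatives are measured in operator norm. We take $\mathcal X$ to be the unit ball and leave $y$ unconstrained.

**Assumption 3.1.** The functions $F,f$ are smooth on $\mathbb R^m\times\mathbb R^n$, and:

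1. $0\le F\le1$ and $\|D^lF\|\le1$ for $1\le l\le q$;
2. $\|D^lf\|\le1$ for $2\le l\le q$;
3. $f(x,0)-\inf_yf(x,y)\le1$ whenever $\|x\|\le2$.

### 3.1 General Schemes

A *query* at a point reveals the germs of $F$ and $f$ there, and hence all their derivatives. A *scheme with budget* $N\ge2$ is a randomized algorithm that receives $x\in\mathcal X$ and makes at most $N$ queries, anywhere. It returns a list of at most $N$ points $y_k$ and a number $Z$. The queried points and the points $(x,y_k)$ are called *examined*.

A scheme is **admissible** at accuracy $\epsilon$ if the following hold for every instance and every $x$.

- **(A1)** $0\le Z\le\max_kF(x,y_k)$.
- **(A2)** With probability at least $0.9$, some $k$ satisfies $\|\nabla_yf(x,y_k)\|\le\epsilon$ and $F(x,y_k)\le Z$.

Its **surrogate** is $\phi(x)=\mathbb EZ$. We define
$$
\Lambda(m,\epsilon,N)=\inf_{\text{admissible schemes}}\ \sup_{n,F,f}\ \operatorname{Lip}(\phi).
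$$

For PTT, $Z$ is the maximum, and (A2) is the stationarity requirement of the weak LL property. Last-iterate and best-iterate surrogates are admissible when that iterate is $\epsilon$-stationary. The solver may use momentum, noise, restarts or UL gradients. Its initialization may come from an earlier outer loop whose queries are counted in $N$.

### 3.2 Two Specific Schemes

Let $K=\lceil8\epsilon^{-2}\rceil$, $y_0(x)=0$ and $y_{k+1}(x)=y_k(x)-\nabla_yf(x,y_k(x))$. The *unrolled scheme* returns $y_0,\dots,y_{K-1}$ and $Z=\max_{k<K}F(x,y_k(x))$. The second scheme takes a soft maximum over perturbed copies of this trajectory.

> **Algorithm 1: Smoothed PTT**
>
> **Input:** $x$, $\epsilon$ and an integer $S\ge4$. Set $\lambda=\epsilon/(4\sqrt m)$ and $\beta=\log(S-1)$.
>
> 1. Draw independent standard Gaussian vectors $g_1,\dots,g_S\in\mathbb R^m$.
> 2. Compute $Z_i=\max_{k<K}F\big(x,y_k(x+\lambda g_i)\big)$ for each $i$.
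> 3. Return all the iterates and $Z=\beta^{-1}\log\big(S^{-1}\sum_ie^{\beta Z_i}\big)$.

## 4 Theoretical Analysis

We first analyze the two schemes. We then derive lower bounds from an abstract property of the follower, and finally construct a follower with that property.

Throughout, $\omega$ is a fixed smooth nondecreasing function with $\omega=0$ on $(-\infty,0]$ and $\omega(1-t)=1-\omega(t)$. We use the standard bound
$$
\mathbb P\big(|\langle e,a\rangle|\ge t\|a\|\big)\le2e^{-dt^2/2}\tag{4}
$$
for a uniform unit vector $e\in\mathbb R^d$ and a fixed $a\ne0$.

### 4.1 Upper Bounds

**Theorem 4.1.** *Let $0<\epsilon\le1$.*

*(a) The unrolled scheme is admissible with budget $K$. Its surrogate is $2^K$-Lipschitz, and it is $K$-Lipschitz if $f$ is convex in $y$.*

*(b) If $4\le S\le e^{m/2}/10$, Algorithm 1 is admissible with budget $2KS$. Its surrogate is $C\epsilon^{-1}\sqrt{m/\log S}$-Lipschitz.*

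*Proof.* (a) For $\|x\|\le2$, the descent lemma gives
$$
\min_{k<K}\|\nabla_yf(x,y_k(x))\|^2\le2/K\le\epsilon^2/4.
$$
The Lipschitz constants of the iterates satisfy $L_0=0$ and $L_{k+1}\le2L_k+1$. In the convex case the gradient step is nonexpansive in $y$, so $L_{k+1}\le L_k+1$. The surrogate is $(1+\max_{k<K}L_k)$-Lipschitz.

(b) With probability at least $1-Se^{-m/2}$, all the $g_i$ have norm at most $2\sqrt m$. Each trajectory then contains an $\epsilon$-stationary point of $f(x,\cdot)$. Since $\min_iZ_i\le Z\le\max_iZ_i$, the scheme is admissible.

The dependence of $Z$ on the first argument of $F$ is $1$-Lipschitz. The derivative of $\mathbb EZ$ with respect to the common mean of the samples, in a unit direction $h$, equals
$$
\lambda^{-1}\sum_i\mathbb E\big[(Z-Z^{(i)})\langle g_i,h\rangle\big].
$$
Here $Z^{(i)}$ is $Z$ with the $i$-th summand deleted, which is independent of $g_i$. Because $e^{\beta Z_i}\le S-1\le\sum_{j\ne i}e^{\beta Z_j}$, we have
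$$
0\le Z-Z^{(i)}\le\frac2\beta\cdot\frac{e^{\beta Z_i}}{\sum_je^{\beta Z_j}}.
$$
The derivative is therefore at most $\frac2{\beta\lambda}\mathbb E\max_i|\langle g_i,h\rangle|\le\frac2{\beta\lambda}\sqrt{2\log 2S}$. ∎

### 4.2 Lower Bounds under the Magnification Property

Set $\delta=1/(100\|\omega'\|_\infty)\le1/100$. Let $T\ge1$ be an integer and let $\kappa\in(0,1]$. Consider a random LL objective $f$ and two non-random smooth maps: a cutoff $\chi:\mathbb R^n\to[0,1]$, and a *label* $s(y)\in\mathbb R^m$ defined near $\operatorname{supp}\chi$. They have the **magnification property** if the following hold.

- **(M1)** Every realization of $f$ satisfies Assumption 3.1(2)–(3). On $\operatorname{supp}\chi$, the derivatives of $\chi$ and of $2^Ts$ of orders $1,\dots,q$ are bounded by $C$.
- **(M2)** For every algorithm examining at most $2N$ points, with probability at least $0.99$, each examined $(x,y)$ with $\|x\|\le\kappa$ and $\|\nabla_yf(x,y)\|\le\epsilon$ satisfies
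$$
\chi(y)=1,\qquad\|s(y)-x/\kappa\|\le\delta.
$$

So the label must follow $x$, although it changes by only $O(2^{-T})$ per unit of movement in $y$. In particular, suppose $H:\mathbb R^m\to[0,1]$ satisfies $\|D^lH\|\le C2^{lT}$ for $l\le q$. Then
$$
F_H(x,y)=c_F\,\chi(y)\,H(s(y))\tag{5}
$$
satisfies Assumption 3.1(1) for a constant $c_F>0$.

**Theorem 4.2.** *Suppose the magnification property holds with $T\ge5$, $\kappa\le1/2$ and $4^T\le cm/\log N$. For every admissible scheme with budget $N$, there are an instance and points $x_\pm$ of norm $\kappa$ such that*
$$
\|x_+-x_-\|=8\kappa2^{-T},\qquad\phi(x_+)-\phi(x_-)\ge c.
$$
*Moreover, if $\phi+\frac\rho2\|\cdot\|^2$ is convex on the ball of radius $2\kappa$, then $\rho\ge c\,4^T/\kappa^2$.*

*Proof.* Draw a uniform orthonormal pair $(\bar x,\xi)$ independently of $f$. Put
$$
t=4\cdot2^{-T}\le\tfrac18,\qquad\bar x_\pm=\sqrt{1-t^2}\,\bar x\pm t\xi,\qquad x_\pm=\kappa\bar x_\pm.
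$$
Define
$$
H_+(s)=1-\omega\big(32\|s-\bar x_+\|^2-1\big),\qquad H_-=0,\qquad H(s)=H_+(s)\,\omega\big(2^T\langle\xi,s\rangle\big).
$$
The function $H_+$ equals $1$ within distance $\delta$ of $\bar x_+$ and vanishes beyond distance $1/4$. Our instance is $(F_H,f)$.

Fix a sign. Conditionally on $\bar x_\pm$, we have $\xi=\pm t\bar x_\pm+\sqrt{1-t^2}\,\xi'$, where $\xi'$ is a uniform unit vector orthogonal to $\bar x_\pm$. Consider the *reference run* of the scheme at $x_\pm$ on $(F_{H_\pm},f)$. It is independent of $\xi'$.

If a label $s$ examined in this run has $\|s-\bar x_\pm\|\le1/2$, then by (4),
$$
\pm\langle\xi,s\rangle\ge t/2-|\langle\xi',s-\bar x_\pm\rangle|>t/4=2^{-T},\tag{6}
$$
except with probability $2e^{-(m-1)t^2/8}$. By the hypothesis on $T$, (6) holds for all such labels with probability at least $0.99$.

On this event $H=H_\pm$ near each of these labels. Near all other labels both functions vanish, because $1/2-2t\ge1/4$. By induction on the queries, the true run coincides with the reference run.

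At $x_-$, (A1) now gives $Z=0$ with probability at least $0.99$. At $x_+$, (A2) and (M2) give $Z\ge c_F$ with probability at least $0.88$. Since $0\le Z\le c_F$, some instance satisfies $\phi(x_+)-\phi(x_-)\ge0.87c_F$.

For the last claim, convexity at the points $x_-$, $x_+$ and $2x_+-x_-$ yields
$$
\rho\|x_+-x_-\|^2\ge2\phi(x_+)-\phi(x_-)-\phi(2x_+-x_-)\ge0.74c_F.\qquad∎
$$

Theorem 4.2 produces one steep place in the surrogate. For a narrower class of schemes, the hyper-gradient is large on average. Call a scheme an *LL solver* if it queries only $f$, returns one point $y$, and sets $Z=F(x,y)$.

**Theorem 4.3.** *Suppose the magnification property holds with $m\ge3$ and $T=\lceil\log_2m\rceil$. For every admissible LL solver with budget $N$, there is an instance for which either $\phi$ is not Lipschitz or*
$$
\mathbb E\|\nabla\phi(x)\|^2\ge cm/\kappa^2.
$$
*Here $x$ is uniform on the sphere of radius $\kappa$, and the gradient is tangential.*

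*Proof.* Let $\xi$ be a uniform unit vector, and use (5) with $H(s)=\omega(\frac12+10\sqrt m\langle\xi,s\rangle)$. Write $\bar x=x/\kappa$.

The pair $(x,y)$ is independent of $\xi$. With probability at least $0.89$ it satisfies $\chi(y)=1$ and $\|s(y)-\bar x\|\le\delta$. In that case,
$$
\mathbb E_\xi|H(s(y))-H(\bar x)|^2\le(10\|\omega'\|_\infty\delta)^2=0.01.
$$
By Jensen's inequality, some $(f,\xi)$ satisfies $\mathbb E_x|\phi(x)/c_F-H(\bar x)|^2\le0.12$.

The variable $\sqrt m\langle\xi,\bar x\rangle$ is symmetric and has density at most $1/\sqrt{2\pi}$. Hence $H(\bar x)$ has mean $1/2$ and lies in $\{0,1\}$ with probability at least $0.96$. Its variance is at least $0.24$.

The standard deviation of $\phi/c_F$ is thus at least $\sqrt{0.24}-\sqrt{0.12}>0.14$. The Poincaré inequality on the sphere, $\operatorname{Var}\phi\le\frac{\kappa^2}{m-1}\mathbb E\|\nabla\phi\|^2$, completes the proof. ∎

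### 4.3 Construction of a Magnifying Follower

The follower will store a chain of bounded codes for $2x/\kappa,4x/\kappa,\dots,2^Tx/\kappa$. Penalizing inconsistency between successive codes is not enough. A chain that encodes a wrong input can be almost stationary, because correcting it requires an exponentially long movement of the last code.

We therefore add a clock that builds or erases the chain, and a relay that sets the direction of the clock. The relay must have undecided stationary states, but we hide them at the end of a long path. We begin with two geometric lemmas.

**Lemma 4.4.** *Let $D$ be a closed ball or interval. Let $\psi$ be a smooth map into a Euclidean space such that, on $D$,*
$$
\|D^l\psi\|\le C_1\ \ (1\le l\le q+1),\qquad\|\psi(s)-\psi(s')\|\ge c_1\min\{1,\|s-s'\|\}.
$$
*Put $d(w)=\operatorname{dist}(w,\psi(D))$. There is $r_0>0$ such that the following hold whenever $d(w)<r_0$.*

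1. *The nearest parameter $\pi(w)\in D$ is unique and continuous in $w$. Every critical point $s$ of $\|\psi(\cdot)-w\|^2$ with $\|\psi(s)-w\|<r_0$ equals $\pi(w)$.*
2. *Where $\pi(w)$ is interior, $\pi$ and $d^2$ are smooth, with bounded derivatives of orders $1,\dots,q$.*
3. *At such points, $\nabla d^2=2(w-\psi(\pi))$ and $D\pi=J^{-1}D\psi^\top$, where $J$ is positive definite and both $J$ and $J^{-1}$ are bounded.*

*The radius $r_0$ and all the bounds depend only on $c_1,C_1,q$.*

*Proof.* If $2r_0<c_1$, the set $\{s\in D:\|\psi(s)-w\|<r_0\}$ has diameter at most $2r_0/c_1$. On its convex hull, the Hessian of $\frac12\|\psi-w\|^2$ is $J=D\psi^\top D\psi+O(r_0)$. This is at least $c_1^2I/2$ for small $r_0$, which proves the first claim. The others follow by implicitly differentiating $D\psi(s)^\top(\psi(s)-w)=0$. ∎

**Lemma 4.5.** *There is a smooth map $\Psi:\mathbb R^m\to\mathbb R^{n_1}$, with $n_1\le CmT$, that satisfies $\|\Psi\|\le2$ and the hypotheses of Lemma 4.4 on the ball of radius $2^{T+3}$. The constants depend only on $q$.*

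*Proof.* Let $\Psi_0(s)$ be the function $g\mapsto e^{i\langle g,s\rangle}$ in $L^2$ of the standard Gaussian measure, viewed as a real Hilbert space. Its derivatives have dimension-free bounds, and
$$
\|\Psi_0(s)\|=1,\quad\|D\Psi_0(s)h\|=\|h\|,\quad\|\Psi_0(s)-\Psi_0(s')\|^2=2-2e^{-\|s-s'\|^2/2}.
$$
Let $V$ consist of the vectors $\Psi_0(s)-\Psi_0(s')$ and $D^l\Psi_0(s)[h,\dots,h]$, where $s,s'$ lie in the ball, $\|h\|=1$ and $0\le l\le q+1$.

This compact set has radius at most $C$, and its covering numbers at scale $r\le1$ are at most $(C2^T/r)^{2m}$. By Dudley's inequality, its Gaussian complexity $\gamma(V)=\mathbb E\sup_{v\in V}|\langle g,v\rangle|$ is at most $C\sqrt{mT}$.

The matrix deviation inequality [18, Thm. 9.1.1] states that a standard Gaussian matrix $A$ with $n_1$ rows satisfies
$$
\mathbb E\sup_{v\in V}\big|\|Av\|-\sqrt{n_1}\|v\|\big|\le C\gamma(V).
$$
Apply it after an orthogonal projection of finite rank that moves $V$ arbitrarily little. For any constant $\eta\in(0,1/2]$, we obtain a linear map $G$ into dimension $O(mT/\eta^2)$ that preserves norms on $V$ up to an additive error $\eta$.

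Put $\Psi=G\Psi_0$. Polarization bounds its derivatives independently of $\eta$, and $\|D\Psi(s)h\|\ge\|h\|/2$. Taylor's formula gives $\|\Psi(s)-\Psi(s')\|\ge\|s-s'\|/4$ for $\|s-s'\|\le c_2$, where $c_2$ is independent of $\eta$. The choice $\eta\le\frac12(2-2e^{-c_2^2/2})^{1/2}$ handles larger distances. ∎

**Lemma 4.6 (Relay).** *There is a constant $\epsilon_0>0$ with the following property. For every $n_0\ge C\log N$, there are random smooth functions $p(\theta,v)$ and $\sigma(\theta,v)$ on $\mathbb R\times\mathbb R^{1+n_0}$, and a random set $\mathcal B$, such that:*

- **(R1)** *$p$ is a fixed positive definite quadratic form in $v$, of norm at most $1$, plus a function whose derivatives of orders $0,\dots,q$ are bounded by $C$. The same derivative bounds hold for $\sigma$.*
- **(R2)** *If $\theta\in[0,1]$, $v\notin\mathcal B$ and $\|\nabla_vp(\theta,v)\|\le\epsilon_0$, then $\sigma\equiv1$ or $\sigma\equiv-1$ near $(\theta,v)$. The value is $1$ if $\theta=0$, and $-1$ if $\theta=1$.*
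- **(R3)** *An algorithm making $2N$ queries to $(p,\sigma)$ queries a point with $v\in\mathcal B$ with probability at most $0.01$.*

*Proof.* **Step 1: a model in four variables.** Fix a smooth planar curve $(g(\alpha),b(\alpha))$ with nowhere vanishing velocity such that:

- it equals $(\alpha,0)$ for $\alpha\le2$;
- it satisfies $g\ge2$ and $b\ge0$ for $\alpha\ge2$;
- it is periodic for large $\alpha$.

For example, it may follow the axis and then run around a circle forever.

Let $\iota$ be smooth, with $\iota(u)=u$ on $[-3,3]$, $0\le\iota'\le1$, and $\iota'=0$ outside $[-4,4]$. Let $\beta(Q)=e^{-1/(1-Q)}$ for $Q<1$ and $\beta(Q)=0$ otherwise, and put $A=2/|\beta'(1/4)|$. For real $\theta,u,\alpha,d$, define
$$
\begin{aligned}
\bar u&=u+\tfrac12,\qquad\nu=(\max g+2)\,\omega(2\theta-1)-g(\alpha),\qquad Q=\nu^2+u^2+d^2,\\
W&=A\,\beta(Q)\,e^{\bar u\,b(\alpha)},\qquad P=\tfrac12u^2+2\omega(2\theta)\iota(u)-W,\\
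\Sigma&=\omega(Q-1)\,\bar u+\big(1-\omega(Q-1)\big)\big(\bar u\,g'-\nu\,b'\big).
\end{aligned}
$$
Since $b\ge0$,
$$
\nu=\bar u=d=0\quad\Longrightarrow\quad\partial_uP\le-\tfrac12+2-A|\beta'(\tfrac14)|=-\tfrac12.\tag{7}
$$
We claim that
$$
|\partial_uP|+|\partial_\alpha P|+|\partial_dP|+|\Sigma|\ge c\qquad\text{for }\theta\in[\tfrac12,1].\tag{8}
$$
For $Q\ge2$, we have $|\partial_uP|+|\Sigma|=|u+2\iota'(u)|+|\bar u|\ge1$. The region $Q\le2$ is compact modulo periodicity, so it suffices to exclude a common zero there.

If $1\le Q\le2$, then $\partial_uP=u+2>0$. If $Q<1$, put $\lambda=-2\beta'(Q)/\beta(Q)>0$. Then
$$
\partial_dP=\lambda dW,\qquad\partial_\alpha P=-W(\lambda\nu g'+\bar ub'),\qquad\Sigma=\bar ug'-\nu b'.
$$
Since $\lambda g'^2+b'^2>0$, these vanish together only when $d=\nu=\bar u=0$. In that case (7) applies. This proves (8).

**Step 2: a long curve.** Let $M=8N$. Draw independent uniform unit vectors $e_1,\dots,e_M\in\mathbb R^{n_0}$, conditioned on $|\langle e_i,e_j\rangle|\le1/20$ for $i\ne j$. Put $e_0=0$ and $e_{-1}=-e_1$.

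Let $\zeta$ be the convolution of $(1-|t|)_+$ with an even mollifier supported in $[-\frac14,\frac14]$. Then $\sum_k\zeta(t-k)=1$, $\sum_kk\,\zeta(t-k)=t$, and $\zeta\ge\frac12$ on $[-\frac12,\frac12]$. Define
$$
\psi(t)=\sum_k\zeta(t-k)\,e_k,\qquad t\in[-\tfrac12,M-1].
$$
This curve has norm at most $1$ and bounded derivatives, and it equals $te_1$ for $|t|\le\frac12$.

A difference $\psi(t)-\psi(t')$ involves at most six of $e_1,\dots,e_M$, so its norm is comparable to that of its coefficient vector. If $|t-t'|\le4$, then $t-t'$ is a linear combination of these coefficients with bounded weights: use the weights $k-t$ when $t,t'\ge2$, and the weights $k$ otherwise. If $|t-t'|>4$, some coefficient has absolute value at least $\frac12$. Thus Lemma 4.4 applies to $\psi$.

Fix a constant $R\ge8$ with $Rr_0>2$. Let $d(w)$ be the distance from $w$ to the curve $R\psi$. For $d(w)<2$, let $t(w)$ be the nearest parameter and put $\alpha(w)=Rt(w)$.

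**Step 3: properties (R1) and (R2).** Write $v=(u,w)$. For $d(w)<2$, substitute $\alpha(w)$ and $d(w)$ into the model, and replace $Q$ by $Q+3\omega(t(w)-M+3)$. Elsewhere set $W=0$ and $\Sigma=\bar u$. We have $Q>2$ near the boundary of the tube and near both ends of the curve, so the resulting functions are smooth. Put
$$
p=P+\tfrac\mu2\|w\|^2,\qquad\mathcal B=\{v:d(w)<2,\ t(w)>M-3\}.
$$
We show that, for suitable constants $\mu,c_3\in(0,\frac12]$,
$$
\|\nabla_vp\|+|\Sigma|\ge c_3\qquad\text{for }\theta\in[0,1],\ v\notin\mathcal B.\tag{9}
$$

Suppose $\theta\ge\frac12$. Outside the tube, and where $Q\ge2$, we have $|\partial_up|+|\Sigma|\ge1$ as before. In the remaining region $\|w\|\le R+2$. By Lemma 4.4, $\nabla_wP$ has a tangential component of norm at least $c|\partial_\alpha P|$ and a normal component of norm $|\partial_dP|$. So (8) gives (9) once $\mu$ is a small enough constant.

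Suppose $\theta\le\frac12$. Then $\nu=-g(\alpha)$, so $Q<2$ forces $|\alpha|<2$, where both curves are straight. Consequently $\Sigma=\bar u$ and $W=A\beta(u^2+\|w\|^2)$ everywhere. Hence $\|\nabla_wp\|\ge\mu\|w\|$. Together with (7) and the Lipschitz continuity of $\partial_up$, this gives (9).

Set $\epsilon_0=c_3/2$ and $\sigma=2\omega(\frac12+2\Sigma/c_3)-1$. Then $\sigma=\operatorname{sign}\Sigma$ whenever $|\Sigma|\ge c_3/4$. Property (R1) follows from Lemma 4.4, and the first part of (R2) follows from (9).

At $\theta=0$ we have $|\partial_up|\ge|u|$, so $\|\nabla_vp\|\le\epsilon_0$ implies $|u|\le\frac14$ and $\Sigma>0$. At $\theta=1$ we have $Q\ge4$ throughout the tube, so the same condition implies $|u+2|\le\frac14$ and $\Sigma<0$.

**Step 4: property (R3).** First draw the $e_k$ without conditioning. In an auxiliary run, answer the $i$-th query using the construction with $M=4i$. If its vectors violate the inner-product condition, give a fixed answer instead. The $i$-th query $w_i$ is then independent of all $e_k$ with $k>4i-4$.

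By (4), outside an event of probability $CN^2e^{-n_0/800}$, the inner-product condition holds and
$$
|\langle w_i,e_k\rangle|\le\|w_i\|/20\qquad\text{for all }i\text{ and all }k>4i-4.
$$
Suppose that $d(w_i)<2$ and $t(w_i)>4i-\frac72$ for the full curve. An integer $k$ nearest to $t(w_i)$ would then exceed $4i-4$ and satisfy
$$
\langle w_i,e_k\rangle\ge R\big(\tfrac12-\tfrac1{20}\big)-2>\tfrac{R+2}{20}\ge\tfrac{\|w_i\|}{20},
$$
a contradiction.

Hence each query avoids $\mathcal B$, and the truncated and full constructions agree near it. The auxiliary run is therefore the true run. For $n_0\ge C\log N$, the failure probability remains below $0.01$ after conditioning. ∎

We can now assemble the follower.

**Theorem 4.7.** *If $\epsilon\le c\kappa/T$, the magnification property holds in every dimension $n\ge C(mT^2+\log N)$. The LL objective is coercive in $y$ and has the form $f_0(y)-c\langle x,a_0\rangle$, where $a_0$ is a block of $y$.*

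*Proof.* **The chain.** Take $\Psi$ from Lemma 4.5, with $\pi,d,r_0$ from Lemma 4.4. For $d(a)<r_0$, define
$$
\chi_0(a)=\Big(1-\omega\big(4d(a)^2/r_0^2-1\big)\Big)\Big(1-\omega\big(4^{-T-1}\|\pi(a)\|^2-1\big)\Big),
$$
and set $\chi_0=0$ elsewhere. Put
$$
\Phi_1(a)=\big(1-\omega(\|a\|^2-4)\big)\Psi(2a),\qquad\Phi_j(a)=\chi_0(a)\,\Psi(2\pi(a))\quad(j\ge2).
$$
These maps have norm at most $2$ and bounded derivatives up to order $q$.

The LL variable is $y=(v,\tau,a_0,a_1,\dots,a_T)$, with $v$ as in Lemma 4.6, $\tau\in\mathbb R$, $a_0\in\mathbb R^m$, and $a_j\in\mathbb R^{n_1}$ for $j\ge1$. Increasing $n_0$ gives any larger dimension. Define
$$
\chi(y)=\chi_0(a_T),\qquad s(y)=2^{-T}\pi(a_T).
$$
For a small constant $r\le\frac12$, we claim that
$$
\|a_0\|\le\tfrac32,\ \ \max_j\|a_j-\Phi_j(a_{j-1})\|\le2r\quad\Longrightarrow\quad\chi(y)=1,\ \ \|s(y)-a_0\|\le\tfrac\delta2.\tag{10}
$$
Put $\pi_0=a_0$ and $\pi_j=\pi(a_j)$. Suppose inductively that $\Phi_j(a_{j-1})=\Psi(2\pi_{j-1})$. Then $d(a_j)\le2r$ and $\|\Psi(\pi_j)-\Psi(2\pi_{j-1})\|\le4r$, so $\|\pi_j-2\pi_{j-1}\|\le Cr$. Summing a geometric series gives $\|2^{-j}\pi_j-a_0\|\le Cr\le\delta/2$. Thus $\chi_0(a_j)=1$, and the induction continues.

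**The objective.** The clock $\tau$ switches on layer $j$ during the interval $[j,j+1]$. The relay input $\theta$ measures the total mismatch:
$$
E=\sum_{j=1}^T\big\|a_j-\omega(\tau-j)\Phi_j(a_{j-1})\big\|^2,\qquad\theta=\omega(E/r^2-1).
$$
Let $\ell$ be a smooth function with $\ell(\tau)=\tau$ on $[0,T+1]$, $0\le\ell'\le1$ and $|\ell|\le T+2$, whose derivatives are bounded independently of $T$. Define
$$
\begin{aligned}
h(y)&=p(\theta,v)+B_1\theta+\eta\Big[\tfrac12\sum_{j\ge1}\|a_j\|^2+B_2\big(|\tau-\ell(\tau)|-\sigma(\theta,v)\,\ell(\tau)\big)\Big],\\
f(x,y)&=c_f\Big[\omega(\|a_0\|^2-9)\|a_0\|^2+B_3\Big(\tfrac\kappa2\|a_0\|^2-\langle x,a_0\rangle\Big)+\kappa\,h(y)\Big].
\end{aligned}
$$
We choose the constants in the following order:

1. $B_1$ is a constant upper bound on $|\partial_\theta p|$, and $B_2=6\|\omega'\|_\infty+1$.
2. $\eta=c/T$ satisfies $\eta B_2(T+2)\sup\|\nabla_v\sigma\|\le\epsilon_0/2$.
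3. $B_3$ is sufficiently large, and then $c_f$ is sufficiently small.

**Verification of (M1).** Each mismatch vector involves two adjacent blocks, and at any point at most one of them has a nonzero derivative involving $\tau$. Their concatenation therefore has derivatives bounded independently of $T$. The same holds for $\theta$, which is constant where $E\ge2r^2$.

The function $|\tau-\ell(\tau)|$ is smooth, and $\eta|\ell|\le C$. With (R1), this bounds the derivatives of $h$ of orders $2,\dots,q$ and gives $h(0)-\inf h\le C$. The first term of $f$ dominates $B_3\langle x,a_0\rangle$ up to an additive constant when $\|x\|\le2$. Hence (M1) holds for small $c_f$, and $f(x,\cdot)$ is coercive.

**Verification of (M2).** A query to $f$ can be answered with one query to the relay. By (R3), we may therefore assume $v\notin\mathcal B$. Let $\|x\|\le\kappa$ and $\|\nabla_yf(x,y)\|\le\epsilon$, and put $\epsilon'=\epsilon/(c_f\kappa)$. By hypothesis, $\epsilon'/\eta$ is at most a constant that we may choose as small as needed.

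*(i) The first block follows $x$.* We have $\|\nabla_{a_0}h\|\le C$, independently of $B_3$. Thus
$$
\|\lambda a_0+B_3(a_0-x/\kappa)\|\le C,
$$
where $\lambda\ge0$ vanishes if $\|a_0\|\le3$. Taking the inner product with $a_0$ gives $\|a_0\|\le1+C/B_3$. For large $B_3$, we conclude that $\lambda=0$ and $\|a_0-x/\kappa\|\le\delta/2$.

*(ii) The relay is decided.* We have $\|\nabla_vp\|\le\epsilon'+\epsilon_0/2\le\epsilon_0$. By (R2), $\sigma$ is locally equal to $1$ or to $-1$. The term $p+B_1\theta$ is a function $G(E,v)$ with $\partial_EG\ge0$, and $\partial_EG=0$ for $E\ge2r^2$.

*(iii) The layers are bounded.* If $E<2r^2$, then $\|a_j\|\le3$ for all $j\ge1$. Otherwise $\nabla_{a_j}h=\eta a_j$, and the same bound follows.

*(iv) The clock has run out.* Let $j=\lfloor\tau\rfloor$. Consider the direction $U$ that increases $\tau$ at unit speed and, if $1\le j\le T$, moves $a_j$ with velocity $\omega'(\tau-j)\Phi_j(a_{j-1})$.

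This direction has bounded norm. The derivative of $E$ along it is zero: the $j$-th mismatch is preserved, the earlier layers are fully on, and the later ones are still off.

Suppose that $\sigma=1$ and $\tau\le T+1$, or that $\sigma=-1$ and $\tau\ge0$. Then the derivative of $|\tau-\ell|-\sigma\ell$ in $\tau$ equals $-\sigma$. By (iii),
$$
|\langle\nabla h,U\rangle|\ge\eta\big(B_2-6\|\omega'\|_\infty\big)=\eta>\epsilon'\|U\|,
$$
which is impossible. So either $\sigma=1$ and $\tau>T+1$, or $\sigma=-1$ and $\tau<0$.

*(v) The second alternative cannot occur.* If $\tau<0$, then $E=\|a\|^2$ for $a=(a_1,\dots,a_T)$, and $\nabla_ah=(2\partial_EG+\eta)a$. Thus $\|a\|\le\epsilon'/\eta\le r$, so $\theta=0$. By (R2), $\sigma=1$.

Therefore $\sigma=1$ and all layers are on. By (R2) again, $\theta<1$, so $E<2r^2$. Now (10) and (i) give $\chi(y)=1$ and $\|s(y)-x/\kappa\|\le\delta$. ∎

### 4.4 The Optimal Conditioning

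**Theorem 4.8.**

*(a) If $m\ge2$, $\epsilon\le c/\log m$ and $\epsilon^{-4}\le N\le e^{cm}$, then (3) holds. The lower bound already holds with $n\le Cm\log^2m$.*

*(b) If $\epsilon\le c$, $N\ge9\epsilon^{-2}$ and $m\ge e^{1/\epsilon}\log N$, then*
$$
e^{c/\epsilon}\le\Lambda(m,\epsilon,N)\le e^{C/\epsilon^2}.
$$

*Proof.* Apply Theorem 4.7 with $\kappa=C\epsilon T$, and then Theorem 4.2. For a constant $c_0\le\frac12$, this gives
$$
\Lambda(m,\epsilon,N)\ge\frac{c\,2^T}{\epsilon T}\qquad\text{whenever}\quad5\le T\le\frac{c_0}\epsilon,\quad4^T\le\frac{c_0m}{\log N}.
$$
For (a), take the largest $T$ satisfying the last inequality. For (b), take $T=\lfloor c_0/\epsilon\rfloor$.

The upper bound in (a) is Theorem 4.1(b) with $S=\lfloor N/(2K)\rfloor\ge N^{1/3}$. The upper bound in (b) is Theorem 4.1(a). ∎

## 5 Applications

**Regularity of trajectory surrogates.** Theorem 4.8 applies to the slice $\phi_K(\cdot,0)$ of (2), for every iterative mapping that reaches accuracy $\epsilon$. The stationarity theory of [1] assumes prox-regularity, which for a Lipschitz function means local convexity of $\phi+\frac\rho2\|\cdot\|^2$. By Theorem 4.2, every scheme with polynomial budget has an instance with $\rho=\tilde\Omega(m/\epsilon^2)$, already on a ball of radius $O(\epsilon\log m)$. Changing the solver therefore cannot supply a dimension-free modulus.

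**Stability of non-convex optimization.** Because $x$ enters the hard follower linearly, our results also apply to ordinary minimization. Consider functions on $\mathbb R^n$ whose derivatives of orders $2,\dots,q$ and initial gap are bounded by $1$. Let $\mathcal W$ be the Wasserstein distance for the cost $\min\{1,\|y-y'\|\}$. The *sensitivity* of an algorithm is the least $L$ such that, for any two such functions differing by $\langle b,\cdot\rangle$, its output laws are within $L\|b\|$ in $\mathcal W$.

**Corollary 5.1.** *Let $n\ge C$, $\epsilon\le c/\log n$ and $12\epsilon^{-2}\le N\le e^{cn}$. Among $N$-query algorithms that return an $\epsilon$-stationary point with probability at least $0.9$, the least sensitivity lies between $c\sqrt n/(\epsilon\log^2n)$ and $C\sqrt n/\epsilon$.*

*Proof.* Applied to $f(x,\cdot)$, such an algorithm is an admissible LL solver. The function (5) is $1$-Lipschitz for the cost above. The lower bound follows from Theorems 4.3 and 4.7 with $m=\lfloor cn/\log^2n\rfloor$ and $\kappa=C\epsilon\log m$.

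For the upper bound, add a linear term with a Gaussian slope of covariance $\epsilon^2I/(64n)$. Run gradient descent on the perturbed function until its gradient has norm at most $3\epsilon/4$ or the budget is spent.

With probability at least $0.9$, the slope has norm at most $\epsilon/4$. Each step then lowers the original function by at least $3\epsilon^2/32$, so the run ends at an $\epsilon$-stationary point. Shifting the slope by $b$ changes its law by at most $C\sqrt n\|b\|/\epsilon$ in total variation, which bounds $\mathcal W$. ∎

## 6 Conclusion

For a convex follower, unrolling gives hyper-gradients that are polynomially bounded and independent of dimension. For general smooth non-convex followers, no efficient trajectory has both properties, and randomized smoothing is optimal up to logarithms once $\epsilon\lesssim1/\log m$. Better guarantees for trajectory surrogates must therefore use additional structure in the problem.

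Our bounds concern the conditioning of surrogates and do not by themselves bound the number of outer iterations. They also do not cover single-loop penalty methods, which keep $y$ as a free variable and do not define an admissible surrogate. Two quantitative gaps remain: the factor $\log m$ in (3), and the dimension-free exponent, which lies between $1/\epsilon$ and $1/\epsilon^2$.
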